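# Asymptotic Size One for a Bootstrap Spline Test in a Generalized Additive Coefficient Model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Xue & Liang (2010) test a component of a generalized additive coefficient model by a spline likelihood ratio. The knot number is chosen by AIC in the full model, and is chosen again in every bootstrap sample. They prove that the statistic separates the hypotheses. We show that this cannot be improved to a guarantee on the level. Consider normal, Bernoulli or Poisson responses with the canonical link, a smooth nondegenerate design, at least two smooth components, and splines of positive degree with equally spaced knots. Then the test rejects a true null hypothesis with probability tending to one. This covers both simulation models of Xue and Liang. Selection shifts the standardized statistic by an explicit multiple of $\sqrt{\log n}$, and the bootstrap does not reproduce this slowly growing shift. If the optimal knot number lies in the search range, the constants in the limit law depend only on the spline degree and the number of components. Under the same assumptions, selecting the knots in the null model restores the level.

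*Key words:* AIC, conditional bootstrap, knot selection, likelihood ratio test, polynomial splines, Wilks phenomenon

## 1. Introduction

Likelihood ratios are widely used to decide whether a function in a regression model has a parametric form. With a deterministic amount of smoothing, their limiting null distribution is typically free of nuisance parameters. This Wilks phenomenon was established by Portnoy (1988) for exponential families of growing dimension, by Fan *et al.* (2001) for local smoothers, by Fan & Jiang (2005) for additive models, and by Shang & Cheng (2013) for smoothing splines. In practice the data determine the amount of smoothing, and the critical value often comes from a conditional bootstrap (Cai *et al.*, 2000).

Xue & Liang (2010) proposed such a procedure for the generalized additive coefficient model (GACM). They select one knot number for all components by AIC in the full model, generate responses from the fitted null model, and repeat the selection in each bootstrap sample. Their theorem 2 shows that the log-likelihood ratio divided by $n$ vanishes under the null hypothesis and stays away from zero under a fixed alternative. The level is examined by simulation only.

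In this paper we show that, for smooth models with canonical link, equally spaced knots and at least two components, the null rejection probability of this test tends to one. The reason is that spline spaces with consecutive knot numbers are not nested. A fixed fraction of the variance of the likelihood ratio is renewed whenever the knot number changes, so AIC maximizes over many nearly independent fluctuations. The bootstrap population, in contrast, is a spline on the selected knots. Selection in a bootstrap sample recovers those knots and has no further effect. We obtain the limit laws of both statistics and derive two corrections.

The closest results on data-driven tests that we know of concern parametric null hypotheses. The rules of Ledwina (1994) and Guerre & Lavergne (2005) settle on the coarsest candidate under the null, and Horowitz & Spokoiny (2001) calibrate a maximum over bandwidths by simulating from a parametric fit. Repeating the selection in each replicate is a usual precaution; see Algeri & Zhang (2020). That selection can distort inference is well known (Leeb & Pötscher, 2005). We have not found an earlier limit law for the spline likelihood ratio at the selected knot number, nor a proof that its bootstrap fails at fixed smooth null models despite reselection.

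The proofs use the spline error expansion of Barrow & Smith (1978), the Fourier description of equally spaced splines (Schoenberg, 1973), and the coupling of Zhai (2018). They also use a Gaussian comparison in the manner of Chernozhukov *et al.* (2015) and Koike (2019), applied here to a statistic evaluated at a maximizer.

Sections 2 and 3 describe the model and the estimators. Section 4 states the results, section 5 applies them to two examples, and section 6 concludes. The Appendix contains the assumptions and proofs.

## 2. The model

We observe $n$ independent copies of $(Y,\mathbf Z)$, where $\mathbf Z=(\mathbf X,\mathbf T)\in[0,1]^{d_2}\times\mathbb R^{d_1}$. Given $\mathbf Z$, the response has density $\exp\{\eta y-C(\eta)\}$ with respect to a fixed measure, where $\eta=\eta(\mathbf Z)$ and

$$\eta(\mathbf x,\mathbf t)=\sum_{l=1}^{d_1}\Big\{\alpha_{l0}+\sum_{s=1}^{d_2}\alpha_{ls}(x_s)\Big\}t_l,\qquad E\alpha_{ls}(X_s)=0. \tag{1}$$

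There are $D=d_1d_2$ components. Fix a spline degree $p\ge1$ and an integer $0\le q\le p$. After relabelling, the hypothesis is

$$H_0:\ \alpha_{11}\text{ is a polynomial of degree at most }q.$$

For $q=0$ this means $\alpha_{11}=0$. Put $r=p+1$ and $M=n^{1/(2r+1)}$. To treat level and local power together, let the true predictor be

$$\eta=\eta_0+n^{-1/2}M^{1/4}\omega(x_1)t_1, \tag{2}$$

where $\eta_0$ and $\omega$ are fixed and $\eta_0$ satisfies $H_0$. Null distributions correspond to $\omega=0$.

Write $v=C''(\eta_0(\mathbf Z))$ and $I(\omega)=\inf_m E[v\{\omega(X_1)T_1-m(\mathbf Z)\}^2]$. The infimum is over predictors $m$ of the form (1) that have square integrable components and satisfy $H_0$.

Assumptions (A1)–(A3) in the Appendix allow normal (with known variance), Bernoulli and Poisson responses. They require light tails for $\mathbf T$, a Lipschitz and positive definite local information matrix, and $p+2$ continuous derivatives for the components.

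## 3. Polynomial spline estimation

Let $\mathcal S_K$ be the space of splines of degree $p$ on $K$ equal subintervals of $[0,1]$. Let $\mathcal M_K^1$ consist of the predictors (1) with components in $\mathcal S_K$, and let $\mathcal M_K^0$ be its subspace satisfying $H_0$. Their dimensions differ by $\nu_K=K+p-1-q$. For $\iota=0,1$, let $\hat\eta_K^\iota$ maximize

$$L(m)=\sum_{i=1}^n\{Y_im(\mathbf Z_i)-C(m(\mathbf Z_i))\}$$

over $\mathcal M_K^\iota$. Lemma A.4 shows that the maximizers exist with probability tending to one.

### 3.1. Knot number selection

The candidates for $K$ are all integers between $c_-M+O(1)$ and $c_+M+O(1)$, where $0<c_-<c_+$. Xue and Liang use $c_-=1/2$ and $c_+=5$. Let $\hat K$ minimize

$$\mathrm{IC}(K)=-2L(\hat\eta_K^\iota)+\lambda\dim\mathcal M_K^\iota. \tag{3}$$

Here $\lambda>1$ is a constant, with $\lambda=2$ for AIC, or else $\lambda=\log n$, which gives BIC. We call $\iota=1$ the *full rule* and $\iota=0$ the *null rule*. Xue and Liang use AIC with the full rule.

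We take AIC in its standard meaning, as in their section 6. The display in their section 3.1 has the averaged log-likelihood in place of $L$. Read literally, it would select the smallest candidate with probability tending to one, and our results do not concern that reading.

Let $\boldsymbol\alpha_s=(\alpha_{1s},\dots,\alpha_{d_1s})^{\rm T}$ denote the components of $\eta_0$, and let $\zeta$ be the Riemann zeta function. Put $D_\iota=D-1+\iota$ and

$$b=\frac{2\zeta(2r)}{(2\pi)^{2r}}\sum_{s=1}^{d_2}E\big[v\{\boldsymbol\alpha_s^{(r)}(X_s)^{\rm T}\mathbf T\}^2\big],\qquad c_*=\Big\{\frac{2rb}{(\lambda-1)D_\iota}\Big\}^{1/(2r+1)},$$

with $c_*=0$ for BIC. Let $c_0$ be the point of $[c_-,c_+]$ nearest to $c_*$. Set $\theta=3/4$ if $c_*\in[c_-,c_+]$, and $\theta=1/2$ otherwise.

## 4. Hypothesis testing

The statistic and its usual standardization are

$$T_n=2\{L(\hat\eta^1_{\hat K})-L(\hat\eta^0_{\hat K})\},\qquad \bar T_n=(T_n-\nu_{\hat K})/\sqrt{2\nu_{\hat K}}.$$

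The fraction of variance that is renewed when $K$ changes turns out to be

$$w=1-\int_0^1\frac{\sum_{j\in\mathbb Z}(u+j)^{-4r}}{\{\sum_{j\in\mathbb Z}(u+j)^{-2r}\}^2}\,du\in(0,1).$$

For linear splines the integrand is $(y^3+54y^2+69y-90)/(70y^2)$ with $y=2+\cos2\pi u$, so $w=(14-3\sqrt3)/70\approx0.126$. Define

$$\sigma^2=D_\iota w+2bc_0^{-2r-1},\qquad \rho=\iota w/\sigma,\qquad \mu=I(\omega)/\sqrt{2c_0}.$$

**Theorem 1**

*Assume* (A1)–(A3), (2) *and* $D_\iota\ge1$*, and select the number of equally spaced knots by* (3)*. Then* $\hat K/M\to c_0$ *in probability, and*

$$\bar T_n-\rho\sqrt{2\theta\log\hat K}\ \to\ N(\mu,1-\rho^2)\quad\text{in distribution.}$$

*With a deterministic candidate* $K=c_0M+O(1)$ *in place of* $\hat K$*, the statistic* $\bar T_n$ *converges to* $N(\mu,1)$.

For the full rule $\rho>0$, so $\bar T_n$ diverges under $H_0$. If also $c_*\in[c_-,c_+]$, then

$$\theta=\frac34,\qquad \rho=\frac{w}{\sqrt{D\{w+(\lambda-1)/r\}}}. \tag{4}$$

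These constants do not involve the response family, the design or the nuisance functions. A modified Wilks phenomenon therefore holds in this case.

The conditional bootstrap keeps the $\mathbf Z_i$ and draws independent responses $Y_i^*$ with parameters $\hat\eta^0_{\hat K}(\mathbf Z_i)$. It selects $\hat K^*$ by the same rule as before and computes $T_n^*$ at $\hat K^*$. The test rejects when $T_n$ exceeds the bootstrap $(1-\alpha)$-quantile, where $0<\alpha<1$.

**Theorem 2**

*Suppose that the assumptions of theorem 1 hold and that* $D\ge2$*. For either rule,* $P(\hat K^*=\hat K)\to1$*, and*

$$\sup_t\Big|P\Big\{(T_n^*-\nu_{\hat K})/\sqrt{2\nu_{\hat K}}\le t\ \Big|\ \text{data}\Big\}-\Phi(t)\Big|\to0\quad\text{in probability.}$$

*With the full rule, the test therefore rejects a true* $H_0$ *with probability tending to one. This holds for the exact bootstrap quantile and for any fixed number of bootstrap samples.*

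The two theorems yield two valid tests. Let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3**

*Suppose that the assumptions of theorem 1 hold.*

(i) *If* $D\ge2$*, the bootstrap test with the null rule and the exact quantile has limiting rejection probability* $\Phi(\mu-z_\alpha)$.

(ii) *Use the full rule, suppose that* $c_*\in[c_-,c_+]$*, and take* $\rho$ *from* (4)*. The test that rejects when*

$$\bar T_n>\rho\sqrt{1.5\log\hat K}+z_\alpha\sqrt{1-\rho^2}$$

*has limiting rejection probability* $\Phi(\mu/\sqrt{1-\rho^2}-z_\alpha)$.

Both tests have limiting level $\alpha$ at each null model covered. The first has the local power of the corresponding deterministic knot number. The second has strictly greater local power than its deterministic counterpart when $\mu>0$, because selection removes part of the variance.

## 5. Examples

Both simulation models of Xue & Liang (2010) have $d_1=d_2=2$, uniform $\mathbf X$, an independent standard normal $\mathbf T$, and analytic components. Assumptions (A1)–(A3) hold for every $p\ge1$. By theorem 2, their test of the true hypothesis $\alpha_{12}=0$ rejects with probability tending to one. The same is true if $\mathbf T$ is uniform on the unit square, as allowed by their compact support condition.

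We evaluate the constants for linear splines and AIC with the full rule. In this case $c_*=b^{1/5}$, and the leading factor in $b$ is $1/720$. Write $\eta_0=\boldsymbol\alpha(\mathbf x)^{\rm T}\mathbf t$ and $\Omega(\mathbf x)=E(v\mathbf T\mathbf T^{\rm T}\mid\mathbf X=\mathbf x)$.

### 5.1. Logistic regression

Here $\boldsymbol\alpha(\mathbf x)=(1+\sin2\pi x_1,\ \sin2\pi x_1+2x_2-1)^{\rm T}$, so $|\boldsymbol\alpha|^2\le8$. The eigenvalues of $\Omega$ lie between $E\{\xi^2C''(\sqrt8\,\xi)\}>0.024$ and $1/4$, where $\xi$ is standard normal. Hence $0.05<b<0.55$ and $c_*\in(1/2,5)$. Formula (4) gives $\rho\approx0.0795$, and the shift is about $0.097\sqrt{\log\hat K}$.

### 5.2. Poisson regression

Here $\Omega=e^{|\boldsymbol\alpha|^2/2}(I+\boldsymbol\alpha\boldsymbol\alpha^{\rm T})$. For the coefficients in their section 5.2, the eigenvalues of $\Omega$ lie in $[1,20]$, and $\sum_s\int|\boldsymbol\alpha_s''|^2\approx264$. Hence $0.36<b<7.4$. Again $c_*\in(1/2,5)$, and the null limit law is the same as in the logistic example.

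## 6. Conclusions

Under (A1)–(A3), with at least two components, repeating the full rule in each bootstrap sample does not account for knot selection. Applying the criterion to the null fit gives a valid test.

The divergence is slow. At $\hat K=5$ the centring term in section 5 is about $0.12$, so our results are compatible with the accurate levels that Xue and Liang report for $n\le750$. We have not treated quantile knots, piecewise constant splines, non-canonical links, or the bootstrap when $D=1$.

## References

Algeri, S. & Zhang, X. (2020). Exhaustive goodness-of-fit via smoothed inference and graphics. arXiv:2005.13011.

Barrow, D. L. & Smith, P. W. (1978). Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. *Quart. Appl. Math.* **36**, 293–304.

de Boor, C. (2001). *A practical guide to splines*. Springer, New York.

Cai, Z., Fan, J. & Li, R. (2000). Efficient estimation and inferences for varying-coefficient models. *J. Amer. Statist. Assoc.* **95**, 888–902.

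Chernozhukov, V., Chetverikov, D. & Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* **162**, 47–70.

Fan, J. & Jiang, J. (2005). Nonparametric inferences for additive models. *J. Amer. Statist. Assoc.* **100**, 890–907.

Fan, J., Zhang, C. & Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *Ann. Statist.* **29**, 153–193.

Guerre, E. & Lavergne, P. (2005). Data-driven rate-optimal specification testing in regression models. *Ann. Statist.* **33**, 840–870.

Horowitz, J. L. & Spokoiny, V. G. (2001). An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. *Econometrica* **69**, 599–631.

Koike, Y. (2019). Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. *Ann. Statist.* **47**, 1663–1687.

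Ledwina, T. (1994). Data-driven version of Neyman's smooth test of fit. *J. Amer. Statist. Assoc.* **89**, 1000–1005.

Leeb, H. & Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory* **21**, 21–59.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16**, 356–366.

Schoenberg, I. J. (1973). *Cardinal spline interpolation*. SIAM, Philadelphia.

Shang, Z. & Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. *Ann. Statist.* **41**, 2608–2638.

Xue, L. & Liang, H. (2010). Polynomial spline estimation for a generalized additive coefficient model. *Scand. J. Statist.* **37**, 26–46.

Zhai, A. (2018). A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* **170**, 821–845.

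## Appendix

### A.1. Notation and assumptions

(A1) *The function $C$ is finite on $\mathbb R$, with $C''>0$ and $|C'''|\le cC''$ for a constant $c$.*

(A2) *$Ee^{a|\mathbf T|}<\infty$ for every $a$. The vector $\mathbf X$ has a density $f$, and $\Omega(\mathbf x)=f(\mathbf x)E(v\mathbf T\mathbf T^{\rm T}\mid\mathbf X=\mathbf x)$ is Lipschitz and positive definite on $[0,1]^{d_2}$.*

(A3) *The degree satisfies $p\ge1$. The function $\omega$ and the components of $\eta_0$ belong to $C^{p+2}[0,1]$.*

The letters $K,k$ denote candidates, and all bounds are uniform in them. We write $\tilde O(a_n)$ for a quantity whose maximum over the candidates and observations involved is $O_p(n^\varepsilon a_n)$ for every $\varepsilon>0$. Since $p\ge1$, we have $M^2/\sqrt n\le M^{-1/2}$.

By (A1), $C''(x+h)/C''(x)$ lies between $e^{-c|h|}$ and $e^{c|h|}$. The conditional log moment generating function of the residual $Y-C'(\eta)$ is therefore at most $e^cC''(\eta)s^2/2$ for $|s|\le1$. Its $j$th absolute conditional moment is thus $O\{(1+C''(\eta))^{j/2}\}$. By (A2), the variables $|\mathbf T|$, $v$, $C''(\eta)$ and the residual have bounded moments of every order, so their sample values are $\tilde O(1)$.

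We repeatedly use the following consequence of Gaussian hypercontractivity.

(G) Consider polynomially many polynomials of degree at most two in Gaussian variables, with standard deviations $O(a_n)$. Their largest deviation from the mean has expectation $O(n^\varepsilon a_n)$ for every $\varepsilon>0$.

Let $\mathcal H=L_2([0,1];\mathbb R^{d_1})^{d_2}$ and $Jg=\sum_sg_s(x_s)^{\rm T}\mathbf t$. Give $\mathcal M=J\mathcal H$ the inner product $\langle m,m'\rangle=E(vmm')$. By (A2),

$$\|Jg\|^2\asymp\Big|\sum_s\int g_s\Big|^2+\sum_s\Big\|g_s-\int g_s\Big\|_{L_2}^2 .$$

Thus $\mathcal M$ is complete, the kernel of $J$ contains only constant functions, and the Moore–Penrose inverse $J^+$ is bounded. If $\Omega_s$ and $\Omega_{ss'}$ are the marginal integrals of $\Omega$, then

$$(J^*Jg)_s(x)=\Omega_s(x)g_s(x)+\sum_{s'\ne s}\int\Omega_{ss'}(x,x')g_{s'}(x')\,dx'. \tag{5}$$

Let $P_K^\iota$ be the orthogonal projection onto $\mathcal M_K^\iota$, and put $Q_K=P_K^1-P_K^0$. Let $\Pi_K$ be the orthogonal projection of $L_2[0,1]$ onto $\mathcal S_K$, acting coordinatewise on $\mathcal H$. Taking adjoints in $P_K^1=J\Pi_KJ^+P_K^1$ gives

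$$P_K^1=P_K^1J^{+*}\Pi_KJ^*. \tag{6}$$

The cardinal B-splines $B_j$, restricted to $[0,1]$, sum to one and satisfy $\|\sum a_jB_j\|_{L_2}^2\asymp K^{-1}\sum a_j^2$. Hence

$$|m(\mathbf x,\mathbf t)|\lesssim\sqrt M\,|\mathbf t|\,\|m\|\qquad(m\in\mathcal M_K^1). \tag{7}$$

For a linear functional $G$ and a projection $P$ of finite rank, $PG$ denotes the element of the range of $P$ that represents $G$ there. Finally, put

$$e_K=\sqrt n(I-P_K^1)\eta,\qquad y_K=\sqrt n\,Q_K\eta,\qquad e_K^\iota=e_K+(1-\iota)y_K.$$

### A.2. Technical lemmas

**Lemma A.1**

*Let $\tau_{Kk}$ be the trace of $\Pi_K\Pi_k$ on $L_2[0,1]$. Then*

$$\tau_{Kk}=K\{1-w+w1(K=k)\}+O(1+|K-k|).$$

*Moreover, $\operatorname{tr}(P_K^\iota P_k^\iota)=D_\iota\tau_{Kk}+O(\sqrt M)$, $\operatorname{tr}(Q_KP_k^0)=O(1)$, and $\operatorname{tr}(Q_KQ_k)=\tau_{Kk}+O(\sqrt M)$.*

*Proof.* We have $\tau_{KK}=K+p$, so let $K\ne k$. The periodic splines have codimension $p$ in $\mathcal S_K$, and using them changes the trace by $O(1)$. Put

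$$\psi(u)=\Big(\frac{1-e^{-2\pi iu}}{2\pi iu}\Big)^r,\qquad \chi(u)=\frac{\psi(u)}{\{\sum_j|\psi(u+j)|^2\}^{1/2}}.$$

The sum in the denominator is a positive trigonometric polynomial, so $|\chi(u)|+|\chi'(u)|\lesssim(1+|u|)^{-r}$.

The periodic spline space has one basis vector for each residue class of frequencies $m$ modulo $K$, with Fourier coefficients $\chi(m/K)$ on that class. Its projection therefore has matrix $\chi(m/K)\bar\chi(m'/K)1(K\mid m-m')$. The terms with $m=m'$ contribute

$$\sum_m|\chi(m/K)|^2|\chi(m/k)|^2=K\int_{\mathbb R}|\chi|^4+O(1+|K-k|)$$

to the trace, and $\int|\chi|^4=1-w$. In the other terms, $m-m'$ is a nonzero multiple of $\ell=\operatorname{lcm}(K,k)\ge Kk/|K-k|$. Their sum is $O\{M(M/\ell)^{2r}\}=O(|K-k|)$. This proves the first claim.

For a vector spline $g=\sum a_jB_j$, choose $x_j$ in the support of $B_j$. The function $\Omega_sg$ is within $O(K^{-1}\|g\|_{L_2})$ of the spline $\sum\Omega_s(x_j)a_jB_j$. The integral operators in (5) are Hilbert–Schmidt. Hence $(I-\Pi_K)J^*J\Pi_K$ has bounded Hilbert–Schmidt norm. By (6), so has

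$$A_K=P_K^1J(I-\Pi_K)=P_K^1J-J\Pi_K .$$

It follows that $P_K^1P_k^1-J\Pi_K\Pi_kJ^+$ has bounded Hilbert–Schmidt norm and rank $O(M)$. Its trace is $O(\sqrt M)$. Since $I-J^+J$ has fixed finite rank, $\operatorname{tr}(P_K^1P_k^1)=D\tau_{Kk}+O(\sqrt M)$.

Let $J_0$ be the restriction of $J$ to functions whose $(1,1)$ coordinate vanishes, and let $P_K'$ project onto the range of $J_0\Pi_K$. Then $P_K^0-P_K'$ is a projection of rank at most $q+1$. On the domain of $J_0$,

$$P_K'J_0-J_0\Pi_K=P_K'A_K,\qquad Q_KJ_0=Q_KA_K.$$

The first identity lets us repeat the trace calculation with $D-1$ coordinates. The second shows that $Q_KP_k'=Q_KJ_0J_0^+P_k'$ has bounded Hilbert–Schmidt norm, so $\operatorname{tr}(Q_KP_k^0)=O(1)$. The last claim follows by subtraction. ∎

Let $\beta(u)=\sum_{j\ne0}\beta_je^{2\pi iju}$ with $\beta_j=-(2\pi ij)^{-r}$. This is the periodic Bernoulli function divided by $r!$. Put

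$$\phi_K=\sum_s\beta(Kx_s)\,\boldsymbol\alpha_s^{(r)}(x_s)^{\rm T}\mathbf t,$$

and define $\tilde\phi_K$ in the same way, keeping only the terms $j=\pm1$ of $\beta$.

**Lemma A.2**

(i) *There is a positive semidefinite sequence $\gamma$, with $\gamma(0)=b$ and $\gamma(m)=O(1/|m|)$, such that*

$$\langle\phi_K,\phi_k\rangle=\gamma(K-k)+O\{(1+|K-k|)/M\}.$$

*Both $\|\tilde\phi_K\|^2$ and $\langle\phi_K,\tilde\phi_K\rangle$ equal $b/\zeta(2r)+O(1/M)$. For $k>K$, $\langle\phi_k,\tilde\phi_K\rangle=O\{1/(k-K)\}$.*

(ii) *$\|P_K^1\phi_K\|+\|P_K^1\tilde\phi_K\|=O(M^{-1/2})$.*

(iii) *$\|e_K-\sqrt nK^{-r}\phi_K\|=O(1)$, $\|e_K\|^2=nbK^{-2r}+O(1)$, and $|e_K(\mathbf x,\mathbf t)|\lesssim\sqrt M|\mathbf t|$. Also $\|y_K\|^2/\sqrt M\to I(\omega)$.*

*Proof.* (i) Terms with $s\ne s'$ are $O(1/M)$, because $\beta$ has mean zero and the other factors are Lipschitz. Put $g=\sum_s\boldsymbol\alpha_s^{(r){\rm T}}\Omega_s\boldsymbol\alpha_s^{(r)}\ge0$ and $\hat g(m)=\int_0^1g(x)e^{2\pi imx}dx$. Then $\hat g(m)=O\{1/(1+|m|)\}$, and the remaining terms equal

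$$\sum_{j,j'}\beta_j\bar\beta_{j'}\,\hat g(jK-j'k).$$

The diagonal $j=j'$ gives $\gamma(K-k)$, where $\gamma(m)=\sum_j|\beta_j|^2\hat g(jm)$ has the stated properties. If $j\ne j'$, then either $|jK-j'k|\ge K/2$ or $|j'||K-k|>K/2$. As $r\ge2$, these two groups contribute $O(1/M)$ and $O(|K-k|/M)$. The claims about $\tilde\phi_K$ follow from the same expansion, using $|{\pm K}-j'k|\ge k-K$ for the last one.

(ii) By (6), it suffices to bound $\Pi_KJ^*\phi_K$. The integrals in (5) are uniformly $O(1/M)$. If $B_j$ is not cut by the boundary, then $\int B_j(x)\beta(Kx)\,dx=0$, because its translates sum to one. The integral of $B_j$ against $\Omega_s\boldsymbol\alpha_s^{(r)}\beta(K\cdot)$ is then $O(K^{-2})$. For the other $2p$ indices it is $O(K^{-1})$. The squared norm of the projection is thus $O\{K(K\cdot K^{-4}+K^{-2})\}=O(1/M)$. The argument for $\tilde\phi_K$ is identical.

(iii) Take a local spline quasi-interpolant $\mathcal Q$ on the integer grid that commutes with integer shifts and reproduces polynomials of degree $p$ (de Boor, 2001). The function $(I-\mathcal Q)(u^r/r!)$ is periodic, is of class $C^{r-2}$, and has $r$th derivative one between the integers. It therefore equals $\beta+a$ for a constant $a$.

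Extend a component $\alpha$ to a $C^{r+1}$ function on the line, and let $\mathcal Q_K$ be the rescaled operator. Taylor's formula gives, uniformly,

$$\alpha-\mathcal Q_K\alpha-aK^{-r}\mathcal Q_K\alpha^{(r)}=K^{-r}\alpha^{(r)}\beta(K\cdot)+O(K^{-r-1}).$$

Hence some $m_K\in\mathcal M_K^1$ satisfies $\eta-m_K=K^{-r}\phi_K+O(K^{-r-1}|\mathbf t|)$. The error in approximating the second term of (2) is absorbed in the remainder. By (ii), $\sqrt n\|P_K^1(\eta-m_K)\|=O(1)$. The claims about $e_K$ follow from (i), Pythagoras' theorem and (7).

For $\eta_0$ the approximant can be taken in $\mathcal M_K^0$, so $\sqrt n\|Q_K\eta_0\|=O(1)$. Since splines approximate every $L_2$ function as $K\to\infty$, we have $\|Q_K(\omega t_1)\|^2\to I(\omega)$. This proves the claim about $y_K$. ∎

Let $\Psi_K$ be the vector consisting of an orthonormal basis of $\mathcal M_K^1$ and the function $e_K/\sqrt M$. Then $|\Psi_K|\lesssim\sqrt M|\mathbf t|$. The Marcinkiewicz–Zygmund inequality for the Hilbert–Schmidt norm, with a high moment and a union bound, gives

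$$\Big\|n^{-1}\sum_iv_i\Psi_K(\mathbf Z_i)\Psi_k(\mathbf Z_i)^{\rm T}-E(v\Psi_K\Psi_k^{\rm T})\Big\|_{\rm HS}=\tilde O(M/\sqrt n). \tag{8}$$

Define $G(m)=n^{-1/2}\sum_i\{Y_i-C'(\eta(\mathbf Z_i))\}m(\mathbf Z_i)$. Define $G'$ and $G''$ likewise from copies $Y_i'$ and $Y_i''$ of $Y_i$, all three being independent given $\mathbf Z_i$.

**Lemma A.3**

*On an enlarged probability space there are independent isonormal Gaussian processes $W,W',W''$ on $\mathcal M$ such that $|G(\Psi_K)-W(\Psi_K)|=\tilde O(M^{-1/2})$, and likewise for $(G',W')$ and $(G'',W'')$.*

*Proof.* We use theorem 1.1 of Zhai (2018). For i.i.d. centred vectors in $\mathbb R^d$ of norm at most $R$, it bounds the quadratic Wasserstein distance between the normalized sum and the Gaussian law with the same covariance by $5\sqrt d\,R(1+\log n)/\sqrt n$.

Stack the products of the three residuals with all the $\Psi_K$. This vector has dimension $O(M^2)$, and its norm divided by $M$ has bounded moments of every order. Truncating it at norm $Mn^\varepsilon$ and recentring changes it in $L_2$ by less than any power of $n$. Zhai's bound for the truncated vector is $O(M^{-1/2}n^\varepsilon\log n)$.

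Rescaling the residuals to have conditional variance $v$ changes the original vector in $L_2$ by $O(M^{5/4}/\sqrt n)$, and gives it the required block diagonal covariance. If two centred vectors are at a given $L_2$ distance, then so are their normalized sums, and Gaussian vectors with their covariances can be coupled at that distance. The triangle inequality and an optimal coupling complete the proof. ∎

**Lemma A.4**

*Let $L$, $G$ and $\hat\eta_K^\iota$ be computed from any responses for which $|G(\Psi_K)|=\tilde O(\sqrt M)$. With probability tending to one, all the maximizers exist and are unique. Moreover,*

$$2\{L(\hat\eta_K^\iota)-L(\eta)\}=\|P_K^\iota G\|^2-\|e_K^\iota\|^2-2G(e_K^\iota)+\tilde O(M^{-1/2}), \tag{9}$$

$$2\{L(\hat\eta_K^1)-L(\hat\eta_K^0)\}=\|Q_KG+y_K\|^2+\tilde O(M^{-1/2}), \tag{10}$$

*and $\|\sqrt n(\hat\eta_K^\iota-\eta)-P_K^\iota G+e_K^\iota\|=\tilde O(M^{-1/4})$.*

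*Proof.* The elements of $\mathcal M_K^\iota$ are $\eta+\delta/\sqrt n$, where $\delta=g-e_K^\iota$ and $g\in\mathcal M_K^\iota$. Fix a small $\varepsilon>0$ and consider the ball $\|g\|\le\sqrt Mn^\varepsilon$. There $\delta=a^{\rm T}\Psi_K$ with $|a|\lesssim\sqrt Mn^\varepsilon$, so $\delta(\mathbf Z_i)/\sqrt n=\tilde O(n^\varepsilon M/\sqrt n)$.

By (A1), the second derivative in Taylor's formula is $v_i\{1+\tilde O(n^\varepsilon M/\sqrt n)\}$. With (8), this gives, uniformly on the ball,

$$L(\eta+\delta/\sqrt n)-L(\eta)=G(\delta)-\tfrac12\|\delta\|^2+\tilde O(n^{3\varepsilon}M^2/\sqrt n).$$

The quadratic is maximized at $g=P_K^\iota G$, which lies in the ball of half the radius with probability tending to one. Let $a_n$ be the uniform error in the display. On the sphere of radius $3\sqrt{a_n}$ about $P_K^\iota G$, the likelihood is smaller than at the centre. It is strictly concave by (8), so its unique maximizer lies inside this sphere. As $\varepsilon$ is arbitrary, (9) and the last claim follow. Subtracting the two versions of (9) gives (10). ∎

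### A.3. Proof of theorem 1

*Step 1 (reduction to quadratic forms).* Let $K_0$ be a candidate minimizing

$$F(K)=(\lambda-1)D_\iota K+nbK^{-2r}.$$

Then $K_0=c_0M+O(1)$. Define

$$R_K=\frac{\|Q_KW\|^2-\nu_K}{\sqrt{2K_0}},\qquad S_K=\frac{\|P_K^\iota W\|^2-\dim\mathcal M_K^\iota-2W(e_K)}{\sqrt{2K_0}}.$$

Let $\Delta_K\ge0$ be $\{F(K)+(1-\iota)\|y_K\|^2\}/\sqrt{2K_0}$ minus its minimum over $K$. By lemmas A.2–A.4 and (G), up to a term that does not depend on $K$,

$$-\mathrm{IC}(K)/\sqrt{2K_0}=S_K-\Delta_K+\tilde O(M^{-1/4}). \tag{11}$$

Similarly, uniformly in $K$,

$$[2\{L(\hat\eta_K^1)-L(\hat\eta_K^0)\}-\nu_K]/\sqrt{2K_0}=R_K+\mu+o_p(1). \tag{12}$$

Since $\|Q_KW\|^2$ is $\chi^2_{\nu_K}$, this proves the assertion about deterministic $K$.

Put $j=|K-K_0|$. If $\theta=3/4$, then $F(K)-F(c_*M)\asymp(K-c_*M)^2/M$. If $\theta=1/2$, then $j\lesssim F(K)-F(K_0)\lesssim j\log M$. The term in $y_K$ changes $\Delta_K$ by $o(1)$. In both cases,

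$$\sum_Ke^{-\Delta_K}\lesssim M^\theta,\qquad \max_{j\le M^\theta/(\log M)^2}\Delta_K\to0,\qquad \min_{j>M^{4/5}}\Delta_K\gtrsim M^{1/10}. \tag{13}$$

Let $\mathcal W$ be the set of candidates with $j\le M^{4/5}$. As $S_K=\tilde O(1)$, we have $P(\hat K\in\mathcal W)\to1$. In the rest of this proof, $K$ and $k$ range over $\mathcal W$.

*Step 2 (comparison with a Gaussian sequence).* Put $a_{Kk}=1-w+w1(K=k)$. By lemmas A.1 and A.2, with errors $O(M^{-1/5})$,

$$\operatorname{cov}(R_K,R_k)\approx a_{Kk},\qquad \operatorname{cov}(R_K,S_k)\approx\iota a_{Kk},$$
$$\operatorname{cov}(S_K,S_k)\approx D_\iota a_{Kk}+2c_0^{-2r-1}\gamma(K-k).$$

The right sides are the exact covariances of

$$R_K^\circ=\sqrt{1-w}\,\xi+N_K,\qquad S_K^\circ=\iota R_K^\circ+\sqrt{(D-1)(1-w)}\,\xi'+N_K'+\Gamma_K .$$

Here $\xi$ and $\xi'$ are standard normal, the $N_K$ are $N(0,w)$, and the $N_K'$ are $N(0,(D-1)w)$. These variables are independent of one another and of $\Gamma$, a centred stationary Gaussian sequence with covariance $2c_0^{-2r-1}\gamma$.

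Let $V$ collect the $R_K$ and $S_K$, and let $V^\circ$ be an independent vector collecting the $R_K^\circ$ and $S_K^\circ$. For a standard normal vector $\mathbf g$ we can write $V_i=\mathbf g^{\rm T}A_i\mathbf g-\operatorname{tr}A_i+b_i^{\rm T}\mathbf g$, with $A_i$ symmetric, $\|A_i\|_{\rm op}\lesssim M^{-1/2}$ and $\|A_i\|_{\rm HS}+|b_i|\lesssim1$. Gaussian integration by parts gives

$$E\{V_ih(V)\}=\sum_jE\{H_{ij}\,\partial_jh(V)\},\qquad H_{ij}=(A_i\mathbf g+b_i)^{\rm T}(2A_j\mathbf g+b_j).$$

The variable $H_{ij}$ has mean $\operatorname{cov}(V_i,V_j)$ and standard deviation $O(M^{-1/2})$. Differentiating $Eh(\sqrt tV+\sqrt{1-t}\,V^\circ)$ in $t$ and using (G), we obtain, for smooth $h$ with bounded derivatives,

$$|Eh(V)-Eh(V^\circ)|\lesssim M^{-1/5}\sup\sum_{i,j}|\partial_{ij}h|. \tag{14}$$

Set $\Lambda=(\log M)^2$ and $u=\sqrt{2\theta\log M}$. Define probability weights $\pi_K\propto\exp\{\Lambda(S_K-\Delta_K)/\sigma\}$. We claim that, for each real $t$,

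$$E\sum_K\pi_K^2\to1,\qquad E\sum_K\pi_Ke^{it(R_K-\rho u)}\to e^{-(1-\rho^2)t^2/2}. \tag{15}$$

For both functions of $V$ in (15), the supremum in (14) is $O(\Lambda^2)$. It therefore suffices to prove (15) for $V^\circ$.

*Step 3 (the Gaussian maximum).* Put $U_K=(\iota N_K+N_K'+\Gamma_K)/\sigma$ and $U_K'=U_K-\Delta_K/\sigma$. For $V^\circ$ the weights are proportional to $e^{\Lambda U_K'}$. The sequence $U$ is stationary with unit variance. For $m\ne0$ its correlations satisfy

$$|\varrho(m)|\le\varrho_0:=1-D_\iota w/\sigma^2<1,\qquad \varrho(m)=O(1/|m|).$$

Integration by parts in the independent variables $\bar N_K=(\iota N_K+N_K')/\sigma$ gives

$$(1-\varrho_0)\Lambda\,E\Big(1-\sum_K\pi_K^2\Big)=E\sum_K\pi_K\bar N_K\le E\max_K\bar N_K\lesssim\sqrt{\log M}.$$

This proves the first part of (15).

Thin the indices in the middle assertion of (13) to spacing $\lceil(\log M)^2\rceil$. At least a constant times $M^\theta/(\log M)^4$ of them remain, with correlations $O\{(\log M)^{-2}\}$. Slepian's comparison with an equicorrelated sequence gives $\max_KU_K'\ge u-o_p(1)$. On the other hand, for fixed $x>0$ and large $n$,

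$$P\Big[\max_K\{U_K-\Delta_K/(2\sigma)\}>u+x\Big]\le M^{-\theta}e^{-ux}\sum_Ke^{-\Delta_K}\to0.$$

If $K^\dagger$ maximizes $U_K'$, these two bounds imply

$$\Delta_{K^\dagger}=o_p(1),\qquad U_{K^\dagger}=u+o_p(1). \tag{16}$$

*Step 4 (the statistic at the maximizer).* Call two distinct indices close if they differ by at most $(\log M)^3$. Choose $\varepsilon\in(0,1/4)$ with $2(1-2\varepsilon)^2>1+\varrho_0$. By Gaussian concentration, $\max_KU_K'\ge(1-\varepsilon)u$ except with probability $O(M^{-c})$, for some $c>0$.

Apply the normal tail bound to $U_K+U_k$. The probability that some close pair has both $U_K'$ and $U_k'$ above $(1-2\varepsilon)u$ is at most

$$2(\log M)^3\,e^{-(1-2\varepsilon)^2u^2/(1+\varrho_0)}\sum_Ke^{-\Delta_K}=O(M^{-c}),$$

after decreasing $c$ if necessary. Outside these two events, $\pi_K\pi_k\le e^{-\Lambda\varepsilon u}$ for every close pair. Hence

$$\Lambda\sum_{K\ne k}|\varrho(K-k)|\,E(\pi_K\pi_k)\lesssim\Lambda\{(\log M)^{-3}+M^{-c}+M^2e^{-\Lambda\varepsilon u}\}\to0. \tag{17}$$

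The variable $\tilde R_K=R_K^\circ-\rho U_K$ has variance $1-\rho^2$. It is uncorrelated with $U_K$, and $\operatorname{cov}(\tilde R_K,U_k)=-\rho\varrho(K-k)$ for $k\ne K$. Put $f_n(t)=E\sum_K\pi_Ke^{it\tilde R_K}$. Integration by parts shows that $|f_n'(t)+(1-\rho^2)tf_n(t)|$ is at most the left side of (17). Since $f_n(0)=1$, it follows that $f_n(t)\to e^{-(1-\rho^2)t^2/2}$.

Now $\pi_{K^\dagger}\ge\sum_K\pi_K^2\to1$ in probability, so (16) yields the second part of (15).

*Step 5 (conclusion).* Return to $V$, and let $\tilde K$ maximize $S_K-\Delta_K$ over $\mathcal W$. By (15), $\pi_{\tilde K}\to1$ in probability, and $R_{\tilde K}-\rho u$ converges to $N(0,1-\rho^2)$.

When $\pi_{\tilde K}\ge3/4$, the maximum exceeds all other values of $S_K-\Delta_K$ by at least $\sigma/\Lambda$. This gap dominates the error in (11), so

$$P(\hat K=\tilde K)\to1. \tag{18}$$

The theorem follows from (12) and $\hat K/K_0=1+O_p(M^{-1/5})$. ∎

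### A.4. Proof of theorem 2

*Step 1 (the bootstrap score).* Given the data, couple each $Y_i^*$ maximally with a draw $Y_i'$ from the true conditional law, independently over $i$. Independently, couple a second bootstrap sample with draws $Y_i''$. Then apply lemma A.3.

Write $k=\tilde K$, which is a function of $W$, and work on the event in (18). Put $\hat\delta=\sqrt n(\hat\eta_k^0-\eta)$ and $d_k=P_k^0W-e_k$. By lemmas A.2 and A.4,

$$\|\hat\delta-d_k\|=\tilde O(M^{1/4}),\qquad \hat\delta=a^{\rm T}\Psi_k\ \text{ with }\ |a|=\tilde O(\sqrt M).$$

The parameters of $Y_i^*$ and $Y_i'$ thus differ by $\tilde O(M/\sqrt n)$. Pinsker's inequality gives $P(Y_i^*\ne Y_i'\mid\text{data})=\tilde O(M/\sqrt n)$. Every conditional moment of $Y_i^*-Y_i'$ is $\tilde O(1)$. By Hölder's inequality, its conditional variance is also $\tilde O(M/\sqrt n)$.

Let $\kappa_K$ be $n^{-1/2}\sum_i(Y_i^*-Y_i')\Psi_K(\mathbf Z_i)$ minus its conditional mean. Then $E(|\kappa_K|^2\mid\text{data})=\tilde O(M^{-1/2})$. There are $O(M)$ candidates, and $\hat K$ is determined by the data. Hence

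$$\max_K|\kappa_K|=\tilde O(M^{1/4}),\qquad |\kappa_{\hat K}|=\tilde O(M^{-1/4}).$$

Let $G^*$ be $G$ with $Y_i^*$ in place of $Y_i$, still centred at $C'(\eta(\mathbf Z_i))$. Expanding $C'(\hat\eta_k^0)-C'(\eta)$ and using (8) gives

$$G^*(\Psi_K)=W'(\Psi_K)+\langle\hat\delta,\Psi_K\rangle+\kappa_K+\tilde O(M^{-1/2}). \tag{19}$$

In particular, lemma A.4 applies to the bootstrap responses.

*Step 2 (the bootstrap criterion).* Write $P=P_K^\iota$. By (19) and (G), the bootstrap version of (9) equals

$$\|P(W'+d_k)\|^2-\|e_K\|^2-2\langle d_k,e_K\rangle+\tilde O(M^{3/4})$$
$$=\dim\mathcal M_K^\iota+\|d_k\|^2-\|(I-P)d_k+e_K\|^2+\tilde O(M^{3/4}).$$

Here (G) is applied to all pairs of candidates, so the randomness of $k$ causes no difficulty. We have

$$(I-P)d_k+e_K=(I-P)P_k^0W+(I-P)(e_K-e_k).$$

Using (G) again, together with lemma A.1, we obtain

$$\begin{aligned}\mathrm{IC}^*(K)-\mathrm{IC}^*(k)={}&(\lambda-1)D_\iota(K-k)+(D-1)(k-\tau_{Kk})\\&+\|(I-P)(e_K-e_k)\|^2+\tilde O(M^{3/4}).\end{aligned} \tag{20}$$

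The second term is at least $-(D-1)p$, and the third is non-negative. We show that (20) exceeds a positive multiple of $M$ for all $K\ne k$, with probability tending to one. Fix a small $\varepsilon>0$.

(a) Suppose that $0<|K-k|\le\varepsilon M$. The second term is $(D-1)wk+O(1+\varepsilon M)$. For constant $\lambda$ the first is $O(\varepsilon M)$. For BIC it is at least $-O(M^{4/5}\log n)$, since $K_0$ is then the smallest candidate. As $D\ge2$, the claim holds for small $\varepsilon$.

(b) Suppose that $K>k+\varepsilon M$. Then the first term suffices.

(c) Suppose that $K<k-\varepsilon M$. For large $n$ this requires $c_0>c_-$. Hence $\lambda$ is constant and $c_*\ge c_0$, so $b>0$ and

$$nbk^{-2r}\ge(\lambda-1)D_\iota k/(2r)-o(M).$$

Take the inner product of $(I-P)(e_K-e_k)$ with $(I-P_K^1)\tilde\phi_K$. Lemma A.2 and the Cauchy–Schwarz inequality give

$$\|(I-P)(e_K-e_k)\|^2\ge nbK^{-2r}/\zeta(2r)-o(M).$$

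With $x=K/k<1$, the first and third terms of (20) sum to at least

$$\frac{(\lambda-1)D_\iota k}{2r\,x^{2r}}\Big\{\frac1{\zeta(2r)}-2r\,x^{2r}(1-x)\Big\}-o(M).$$

Since $2rx^{2r}(1-x)<1/e$ and $\zeta(2r)<2$, the claim holds here too.

We conclude that $P(\hat K^*=\hat K)\to1$.

*Step 3 (the bootstrap statistic).* Because $\hat\eta_k^0\in\mathcal M_k^0$, we have $Q_k\hat\delta=-y_k$ exactly. By (10), (19) and the bound on $\kappa_{\hat K}$,

$$T_n^*=\|Q_kW'\|^2+\tilde O(M^{1/4}).$$

The second bootstrap statistic has the same expansion with $W''$. Given $W$, the two leading terms are independent $\chi^2_{\nu_k}$ variables. The standardized pair therefore converges to two independent standard normal variables.

Let $F_n^*(t)$ be the conditional distribution function in the theorem. We have shown that $EF_n^*(t)\to\Phi(t)$ and $EF_n^*(t)^2\to\Phi(t)^2$. Thus $F_n^*(t)\to\Phi(t)$ in probability, and monotonicity makes the convergence uniform.

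After standardization, the exact bootstrap quantile and the maximum of any fixed number of replicates are $O_p(1)$. For the full rule, theorem 1 gives $\bar T_n\to\infty$ in probability. This proves the last assertion. ∎

### A.5. Proof of theorem 3

For the null rule $\rho=0$, so $\bar T_n$ converges to $N(\mu,1)$. By theorem 2, the standardized bootstrap quantile converges in probability to $z_\alpha$. This proves (i). Part (ii) follows from theorem 1 and (4). ∎
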